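# Maximin Fair Influence Maximization in Nearly Linear Time, for Any Number of Groups and Any Triggering Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence Maximization (IM) can be approximated within $1-1/e-\varepsilon$ in nearly linear time. Its fair variants have remained much slower, especially those that protect the worst-off group, because they depend on very small activation probabilities. We show that this gap is not inherent. Our algorithm, FIM-SPLIT, computes in nearly linear time a lottery over seed sets that approximates maximin fairness, Nash welfare, or any isoelastic welfare within the optimal factor $1-1/e-\varepsilon$. The budget and the number of groups are arbitrary, so each node may be its own group. The result covers the Independent Cascade model, the Linear Threshold model, and every triggering model whose local activation probabilities can be evaluated efficiently. In contrast, any algorithm that only samples reverse reachable sets needs quadratically many of them. The analysis rests on a second-moment inequality that holds in all submodular threshold models.

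## 1 Introduction

In the *Influence Maximization* (IM) problem we choose $B$ seeds, in a network with $n$ nodes and $m$ edges, so that a random cascade reaches as many nodes as possible (Kempe et al., 2003). The usual diffusion models, Independent Cascade (IC) and Linear Threshold (LT), are both *triggering models*. The best achievable ratio is $1-1/e$ (Feige, 1998). Sampling reverse reachable (RR) sets approaches it in time nearly linear in the size of the network (Borgs et al., 2014). Seddighin (2026) and Zhang (2026) recently removed the remaining factor $B$.

*Fair Influence Maximization* (FIM) asks instead that each of $r$ groups be well served. The most demanding criterion is *maximin* fairness, for groups (Tsang et al., 2019) or individuals (Fish et al., 2019). Softer criteria add up concave functions of the group utilities (Rahmattalabi et al., 2021; Wang et al., 2024). When $r>B$, every seed set may leave some group with nothing. Becker et al. (2021) therefore optimize a *lottery* over seed sets, and they reach the ratio $1-1/e$, up to an additive error, in polynomial time.

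The scalable algorithms have narrower guarantees. FIMM (Rui et al., 2023) treats $u^\alpha$ with $0<\alpha<1$ and is efficient for few groups. For maximin fairness, Rui et al. (2025) guarantee about $(1-1/e)/r$ on general networks, while Spaeh & Miyauchi (2025) require $B=\Omega(r\varepsilon^{-3}\log r)$.

Our starting point is FIM-SPACE (Anonymous, 2026), which computes a lottery for a concave fairness function $\phi$ under IC. It has an additive error $\varepsilon$ and takes worst-case time $O(r^2n^5B^2(\Omega_\phi^2+L_\phi^2)/\varepsilon^2)$, where $\Omega_\phi$ and $L_\phi$ bound $\phi'$ and $|\phi''|$. Its authors ask whether such a cost is unavoidable, and whether other diffusion models can be handled. They also trace their one experimental failure to groups whose utility is almost zero. These are the groups that maximin and Nash welfare care about most. We therefore ask whether even the strictest fairness notions can be optimized about as fast as plain influence.

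**Our Results.** We answer this question affirmatively. Let $W$ be a sum of increasing concave functions of the group utilities. Theorem 1 computes a lottery $\mathcal D$ over sets of at most $B$ seeds such that
$$W(\mathbf u(\mathcal D))\ \ge\ W\big((1-1/e-\varepsilon)\,\mathbf u(\mathcal D^*)\big)\qquad\text{for every feasible lottery }\mathcal D^*.$$
The time is nearly linear in the input size, whatever $B$ and $r$ are. It depends on $W$ only through its relative inequality aversion, which is $1$ for Nash welfare.

In particular, we approximate maximin fairness within $1-1/e-\varepsilon$ in time $\tilde O((n+m)\varepsilon^{-8})$, even with $n$ singleton groups (Corollary 1). More generally, given any group targets that some lottery meets, we meet all of them up to this factor. There is no additive error. The ratio is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$, since IM is the case of one group. RR sets alone cannot give this result: $\Omega(n^2)$ of them are needed even on a star (Proposition 1).

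**Our Technical Contribution.** The main task is to estimate all $n$ activation probabilities with small *relative* error in nearly linear total time (Theorem 2). We restart cascades from saved intermediate states. The scheme of snapshots and layers, and the martingale used to analyze it, come from Feng et al. (2026), who approximate two-terminal reliability, that is, IC activation probabilities, in time $\tilde O(nm)$. Two obstacles separate their result from what we need.

First, outside IC a failed activation can make later activations *more* likely. A saved state may then be far more valuable than a fresh one, and no pointwise bound is available. We prove that the required bound still holds in the second moment (Lemma 3). The proof combines the antisense coupling of Mossel & Roch (2010) with the decision-tree form of Harris's inequality (Gladkov, 2024).

Second, many likely nodes could together have a large influence on an unlikely one, and a union bound over them loses a factor $n$. Lemma 4 reduces the loss to $O(\log n)$ in every triggering model. It is a directed, approximate analogue of an inequality conjectured by Kozma & Nitzan (2024), which is now proved for undirected percolation (see Gouéré, 2026).

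The optimizer raises many coordinates multiplicatively at once, as in parallel algorithms for positive programs (Luby & Nisan, 1993; Chekuri & Quanrud, 2019). Like Zhang (2026), it avoids a factor $B$ by making RR sets cheaper: reverse searches stop at random seeds.

**Roadmap.** Section 2 defines the problem. Section 3 presents FIM-SPLIT, and Section 4 presents its estimator. Appendix A contains the lower bound and Appendix B all other proofs.

## 2 Preliminary Definitions

Let $H=(V,E)$ be a directed graph, let $d_v$ be one plus the in-degree of $v$, and let $M=n+m=\sum_v d_v$. In a *triggering model*, each node $v$ independently draws a subset $T_v$ of its in-neighbors. The edge $(u,v)$ is *live* if $u\in T_v$. The *RR set* $R_v$ consists of the nodes with a live path to $v$, including $v$. A seed set $S$ activates $v$ with probability $\sigma_v(S)=\Pr[S\cap R_v\ne\emptyset]$.

Let $g_v(P)=\Pr[T_v\cap P\neq\emptyset]$. This equals $1-\prod_{u\in P}(1-p_{uv})$ under IC and $\sum_{u\in P}p_{uv}$ under LT. We assume that $T_v$ can be sampled in time $O(d_v)$. We also assume that $g_v(P)$ can be read from a constant-size *summary* of $P$, and that reading the summary or adding a node to it takes constant time. This holds for IC, for LT, and for networks that mix them. For any other triggering model, the summary is a pointer to a list, and our bounds count each evaluation of $g_v$ as one step. Arithmetic, elementary functions and uniform random numbers have unit cost, and $\tilde O$ hides polylogarithmic factors.

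In a *submodular threshold model*, each $g_v$ is any monotone submodular function of the in-neighbors, with values in $[0,1]$ and $g_v(\emptyset)=0$. Thresholds $\theta_v$ are independent and uniform in $(0,1)$. The activated set $\mathrm{cl}(S)$ is the least $A\supseteq S$ that contains every $v$ with $g_v(A)\ge\theta_v$, and $\sigma_v(S)=\Pr[v\in\mathrm{cl}(S)]$. A triggering model generates the same cascades as the threshold model with the same $g_v$ (see Section 4).

Let $\mathcal C$ be a family of $r$ nonempty, possibly overlapping groups, and let $N=M+\sum_C|C|$ be the input size. Fix an integer budget $1\le B\le n$. A *lottery* $\mathcal D$ is a distribution over seed sets. It is *feasible* if its expected size is at most $B$. The *utility* of $C$ is
$$u_C(\mathcal D)=\frac1{|C|}\sum_{v\in C}\mathbb E_{S\sim\mathcal D}[\sigma_v(S)].$$

A *welfare function* is $W(\mathbf y)=\sum_C\phi_C(y_C)$, where each $\phi_C$ is concave and differentiable on $(0,\infty)$ and has a positive derivative that we can evaluate. We define $\phi_C(0)$ as a limit, possibly $-\infty$. For $\beta\geq1$, we say that $W$ has *aversion at most $\beta$* if every $y^\beta\phi_C'(y)$ is nondecreasing. For smooth functions this means $-y\phi_C''/\phi_C'\le\beta$. A function given only on $(0,1]$ is extended linearly. For example, $\log y$ and $y^{0.1}$ have aversion at most $1$, although their derivatives are unbounded.

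For $\mathbf x\in\mathbb R_{\ge0}^V$, write $\mathbf x(R)=\sum_{i\in R}x_i$ and $|\mathbf x|=\mathbf x(V)$. If each $i$ is seeded independently with probability $1-e^{-x_i}$, the activation probabilities and the group utilities are
$$q_v(\mathbf x)=\mathbb E\big[1-e^{-\mathbf x(R_v)}\big],\qquad \upsilon_C(\mathbf x)=\frac1{|C|}\sum_{v\in C}q_v(\mathbf x).$$
Note that $\partial_iq_v(\mathbf x)=\mathbb E[\mathbb 1_{i\in R_v}e^{-\mathbf x(R_v)}]$. Let $\mathcal D_{\mathbf x}$ be the lottery that draws $B$ nodes independently from the distribution $\mathbf x/|\mathbf x|$.

**Lemma 1.** *(a) If $0<|\mathbf x|\le B$, then $u_C(\mathcal D_{\mathbf x})\ge\upsilon_C(\mathbf x)$. (b) If $\mathcal D^*$ seeds each $i$ with probability $x_i^*$, then $\langle\mathbf x^*,\nabla\upsilon_C(\mathbf x)\rangle\ge u_C(\mathcal D^*)-\upsilon_C(\mathbf x)$.*

## 3 FIM-SPLIT

The algorithm starts from a small vector proportional to the degrees and only increases it. Stage $t$ ensures that $\mathbf x$ is, in terms of welfare, at least a fraction $a_t$ of the way to any feasible lottery. For $\varepsilon\in(0,1/2]$, set
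$$\rho=1-\tfrac1e-\varepsilon,\quad \eta=\tfrac\varepsilon9,\quad \gamma=\tfrac\eta\beta,\quad \Lambda=\ln\big(1+\tfrac{2B}\eta\big),\quad \delta=\tfrac{\eta}{\beta+\Lambda}.$$
Let $L$ be the least integer with $\rho(1+\gamma)^{-L}\le\eta B/(2M)$, and define
$$c_t=(1+\gamma)^{L-t},\quad a_t=\frac\rho{c_t},\quad \lambda_t=\frac{1-a_t}{a_t},\quad b_t=\frac{\gamma B}{(1-7\eta)\lambda_t}.$$
Note that $\lambda_t\geq1/2$ for $t\le L$. Writing $y_C=c_t\upsilon_C(\mathbf x)$, stage $t$ uses
$$\Phi_t(\mathbf x)=W(\mathbf y),\qquad \Psi_t(\mathbf x)=\sum_Cy_C\,\phi_C'(y_C),\qquad z_i(\mathbf x)=\frac{B\,\partial_i\Phi_t(\mathbf x)}{\Psi_t(\mathbf x)}.$$
We call $z_i$ the *score* of node $i$.

**Algorithm 1** FIM-SPLIT

1. Set $x_v\leftarrow\eta Bd_v/M$ for every $v$.
2. For $t=1,\dots,L$, set $I\leftarrow V$ and $\mathrm{cap}\leftarrow|\mathbf x|+b_t$. While $I\ne\emptyset$ and $|\mathbf x|<\mathrm{cap}$:
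   - compute estimates $\hat z_i$ of the scores by Lemma 2;
   - remove from $I$ every $i$ with $\hat z_i<(1-3\eta)\lambda_t$;
   - multiply all $x_i$, $i\in I$, by the largest common factor in $[1,1+\delta]$ that keeps $|\mathbf x|\le\mathrm{cap}$.
3. Return $\mathcal D_{\mathbf x}$.

**Lemma 2 (Score Estimation).** *If $x_v\ge\eta Bd_v/M$ for all $v$, then in time $\tilde O(N(\beta^2\eta^{-2}+\eta^{-3}))$ we can compute $\hat{\mathbf z}$ such that, with high probability, $|\hat z_i-z_i(\mathbf x)|\le\eta\max\{z_i(\mathbf x),1/2\}$ for all $i$.*

**Theorem 1.** *For every triggering model and every welfare function of aversion at most $\beta$, FIM-SPLIT runs in time $\tilde O(N(\beta^4\varepsilon^{-4}+\beta^2\varepsilon^{-5}))$ and returns a lottery $\mathcal D$ over sets of at most $B$ seeds. With probability at least $1-1/N$, every feasible lottery $\mathcal D^*$ satisfies*
$$W(\mathbf u(\mathcal D))\ge W\big((1-1/e-\varepsilon)\,\mathbf u(\mathcal D^*)\big).$$

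The proof shows that, as long as a stage has not reached its goal, some node has score above $\lambda_t$. Spending $b_t$ on nodes with about this score suffices to reach the goal. The $b_t$ add up to roughly $B\int_0^\rho da/(1-a)<B$. The details are in Appendix B.6.

**Corollary 1.** *In every triggering model, a lottery over sets of at most $B$ seeds that is $(1-1/e-\varepsilon)$-approximate among all feasible lotteries can be found, with high probability and in time $\tilde O(N\varepsilon^{-8})$, for each of these objectives:*

1. *$\min_Cu_C/\tau_C$, for any given targets $\tau_C>0$ (maximin fairness when all $\tau_C=1$);*
2. *the power mean of the utilities, weighted by group size, with any exponent $\alpha\le1$ (Nash welfare when $\alpha=0$);*
3. *$\sum_C|C|\phi(u_C)$, for any nondecreasing concave $\phi\colon[0,1]\to\mathbb R_{\ge0}$.*

## 4 Estimating Rare Activations

In this section there is a single seed $s$, and $q_v=\sigma_v(\{s\})$.

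**Theorem 2.** *Consider a triggering model in which all $q_v\ge q_{\min}$, for a known $q_{\min}>0$, and let $\xi,\zeta\in(0,1)$. In time $M\xi^{-2}\,\mathrm{polylog}\big(M/(\xi\zeta q_{\min})\big)$ we can compute estimates such that, with probability at least $1-\zeta$, $|\hat q_v-q_v|\le\xi q_v$ for all $v$. In any submodular threshold model, the same holds with an extra factor $n$ in the time.*

We simulate a cascade one node at a time. A node is *inactive*, *waiting* or *processed*, and at first only the seeds are waiting. A step picks a waiting node $u$. If $P$ is the processed set, each inactive out-neighbor $v$ of $u$ starts waiting, independently, with probability
$$\frac{g_v(P\cup\{u\})-g_v(P)}{1-g_v(P)}.\tag{1}$$
Then $u$ joins $P$. All that is known about an inactive $v$ is that $T_v\cap P=\emptyset$ in a triggering model, or that $\theta_v>g_v(P)$ in a threshold model. So (1) simulates both exactly, for any rule of picking nodes.

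Give each node a *level*, with $\ell(s)=0$ and $\ell(v)\in\{1,\dots,k\}$ otherwise. Ideally $q_v\approx2^{-\ell(v)}$. The *plain run* is the simulation that always picks a waiting node of highest level, with ties broken in a fixed order. When it picks $u$, we call $(u,P)$ a *snapshot* of level $\ell(u)$. At that moment no node of higher level is waiting.

For $j>\ell(u)$, a *$j$-excursion* from $(u,P)$ starts with $P$ processed and only $u$ waiting. It follows the same rule, but it activates only nodes of level at least $j$.

**Algorithm 2** SPLIT$(\ell,K)$

1. Let the pool $\mathcal P_0$ consist of $K$ copies of $(s,\emptyset)$.
2. In round $j=1,\dots,k$, run $2^{j-i}$ independent $j$-excursions from each entry of each pool $\mathcal P_i$ with $i<j$. Let $\mathcal P_j$ be the multiset of their snapshots of level $j$.
3. For each $w$ of level $k$, return $\hat q_w=(\text{number of snapshots at }w\text{ in }\mathcal P_k)/(K2^k)$.

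Most excursions activate nobody, and the implementation skips them. The variance is controlled by the next two inequalities.

**Lemma 3 (Second Moment of Residual Influence).** *In a submodular threshold model, let $S\subseteq U\subseteq V$ and $w\in V$. Put $D=\mathrm{cl}(S)$ and $Z=\Pr[w\in\mathrm{cl}(U)\setminus D\mid D]$. Then*
$$\mathbb E[Z^2]\le\sigma_w(U)\,\mathbb E[Z].$$

Under IC, $Z\le\sigma_w(U)$ always holds. Under LT it can fail badly. Give weight $p$ to $(s,u)$ and $(h,w)$, and weight $1-p$ to $(u,w)$. Take $S=\{s\}$ and $U=\{s,h\}$. Then $\sigma_w(U)<2p$, but $Z=1$ whenever $u$ is activated and $w$ is not. Lemma 3 is an equality in this example.

**Lemma 4 (Influence of Likely Nodes).** *If $q_h\ge q>0$ for all $h\in U$, then $\sigma_w(U)\le\Gamma q_w/q$ for every $w$. Here $\Gamma=6\lceil\log_2(n+1)\rceil$ in triggering models, and $\Gamma=n$ in submodular threshold models.*

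## 5 Limitations and Future Directions

Our guarantee concerns expected utilities under a lottery. This cannot be avoided with many groups: on an edgeless graph with $n>B$ singleton groups, every seed set has maximin value $0$, while a lottery achieves $B/n$.

The result is asymptotic. The powers of $1/\varepsilon$ and $\log N$ are large, and we have run no experiments. Reducing these powers is the natural next step. We also do not know whether Lemma 4 holds with a polylogarithmic $\Gamma$ in all submodular threshold models. That would make Theorem 2 nearly linear for them as well.

## A On the Limits of Reverse Sampling

FIMM and FIM-SPACE access the edge probabilities only by sampling RR sets. No such algorithm can match Corollary 1.

**Proposition 1.** *Suppose an algorithm knows the graph but learns about the edge probabilities only from $Q$ independent RR sets, with adaptively chosen roots. If, with probability at least $2/3$, it returns a feasible $1/2$-approximate maximin lottery on every instance with $n+1\ge13$ nodes, then $Q\ge n^2/36$. This holds under both IC and LT.*

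*Proof.* Take $B=1$, singleton groups, and a hub with an edge to each of $n$ leaves. In instance $I_0$ every edge has probability $12/n$. Instance $I_v$ differs only in that the edge to leaf $v$ has probability $0$. In $I_v$, choosing the hub or $v$ with equal probability gives value $6/n$. A $1/2$-approximation must therefore seed $v$ with probability at least $3/n$.

On $I_0$, the output gives that much probability to at most $n/3$ leaves. Also, the expected number of leaves whose edge is ever seen live is at most $12Q/n$. The runs on $I_0$ and $I_v$ can be coupled to coincide unless $v$ is one of the latter leaves. For uniform $v$, the success probability on $I_v$ is thus at most $1/3+12Q/n^2$. ∎

## B Omitted Proofs

We use the following *boosting* step twice. Suppose that a procedure has a known bound on its expected time and that each of its outputs is accurate with probability at least $9/10$. We abort it at ten times that bound, repeat it $O(\log(n/\zeta))$ times, and take coordinatewise medians. The time is then bounded in the worst case, and all outputs are accurate with probability at least $1-\zeta$.

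### B.1 Proof of Lemma 1

Fix a set $R$. The lottery $\mathcal D_{\mathbf x}$ misses $R$ with probability $(1-\mathbf x(R)/|\mathbf x|)^B\le e^{-\mathbf x(R)}$. If $\mathcal D^*$ hits $R$ with probability $h$, then
$$\mathbf x^*(R)e^{-\mathbf x(R)}\ge he^{-\mathbf x(R)}\ge h-(1-e^{-\mathbf x(R)}).$$
Averaging over $R=R_v$ and $v\in C$ gives (a) and (b). ∎

### B.2 Proof of Lemma 3

Generate $D$ by the simulation of Section 4. It asks a finite adaptive sequence of questions of the form "is $\theta_v\le\tau$?". Let $\mathcal F$ be the transcript. Given $\mathcal F$, the thresholds of the nodes $v\notin D$ are independent and uniform on $(g_v(D),1)$.

Let $X$ be the least subset of $V\setminus D$ that contains $U\setminus D$ and contains every $v\notin D$ with
$$g_v(D\cup X)-g_v(D)\ge1-\theta_v.$$
With $\theta_v-g_v(D)$ on the right, the same rule would define $\mathrm{cl}(U)\setminus D$. Given $\mathcal F$, the two families of right-hand sides have the same joint law, which depends only on $D$. Hence $Z=\mathbb E[F\mid\mathcal F]$, where $F=\mathbb 1_{w\in X}$.

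We claim that $F$ is nondecreasing in $\theta$. Let $\theta'\ge\theta$, with corresponding sets $D'$ and $X'$. Then $D'\subseteq D$, so $U\setminus D\subseteq X'$. Build $X$ one node at a time, and suppose that $v$ enters when the current set is $X_0\subseteq X'$. Monotonicity and submodularity give
$$g_v(D'\cup X')-g_v(D')\ \ge\ g_v(D\cup X_0)-g_v(D)\ \ge\ 1-\theta_v\ \ge\ 1-\theta'_v.$$
Since $v\notin D'$, we get $v\in X'$. Thus $X\subseteq X'$, as claimed.

On the other hand, $G=\mathbb 1_{w\in\mathrm{cl}(U)}$ is nonincreasing in $\theta$. Consider the martingales formed by the conditional expectations of $F$ and $G$ after each question. Given the answers so far, the thresholds are independent and uniform on intervals. Compared with "yes", the answer "no" makes one threshold stochastically larger and leaves the others unchanged. So the product of the two martingale increments is at most zero. Increments at different times are orthogonal, and therefore
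$$\mathbb E\big[\mathbb E[F\mid\mathcal F]\,\mathbb E[G\mid\mathcal F]\big]\le\mathbb E[F]\,\mathbb E[G]=\mathbb E[Z]\,\sigma_w(U).$$
The lemma follows because $\mathbb E[G\mid\mathcal F]=\mathbb 1_{w\in D}+Z\ge Z$. ∎

### B.3 Proof of Lemma 4

*Triggering models.* Explore $R_w$ backwards from $w$. Each step examines one discovered node $v$ by revealing $T_v$. Let $E_t$ be the set examined after $t$ steps, so that $E_n=R_w$, and let $\mathcal F_t$ be the history. Then $Q_t=\Pr[s\in R_w\mid\mathcal F_t]$ is a martingale with $Q_0=q_w$.

Fix $h\in U$, and let $A_t$ be the probability, given $\mathcal F_t$, that some live path from $s$ to $h$ avoids $E_t$. Such paths depend only on unrevealed sets $T_v$. So $A_t$ is a fixed nonincreasing function of the set $E_t$. In particular $A_t$ is nonincreasing in $t$, $A_0\ge q$, and $A_n=0$ if $h\in R_w$.

A live path from $s$ that meets $R_w$ forces $s\in R_w$. Since $E_{t+1}\subseteq R_w$ is determined by $\mathcal F_t$, this gives
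$$A_t-A_{t+1}\le Q_t\qquad\text{and}\qquad\mathbb E[A_t-A_n\mid\mathcal F_t]\le Q_t.\tag{2}$$

Let $\kappa=\lceil\log_2(n+1)\rceil$ and $\mu=q/(3\kappa)$. Let $\mathcal E$ be the event that $Q_t\le\mu$ for all $t$. Doob's maximal inequality gives $\Pr[\text{not }\mathcal E]\le q_w/\mu$.

Put $t_0=0$, and let $t_i$ be the first time $t$ at which $A_{t_{i-1}}-A_t\ge2\mu$. On $\mathcal E$, the first part of (2) shows that $A$ falls by less than $3\mu$ between consecutive such times. Hence, if $\mathcal E$ holds and $h\in R_w$, all of $t_1,\dots,t_\kappa$ are finite.

By the second part of (2) and Markov's inequality, $\Pr[t_1<\infty]\le q_w/(2\mu)$. For the same reason, $\Pr[t_{i+1}<\infty\mid\mathcal F_{t_i}]\le1/2$ whenever $t_i<\infty$ and $Q_{t_i}\le\mu$. So $\Pr[\mathcal E,\ h\in R_w]\le2^{-\kappa}q_w/\mu$. Summing over $h\in U$,
$$\sigma_w(U)\le(1+n2^{-\kappa})\,q_w/\mu\le6\kappa\,q_w/q.$$

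*Threshold models.* Apply Lemma 3 to $\{s\}\subseteq\{s,h\}$, and put $\pi=\sigma_w(\{s,h\})$. Since $\mathbb E[Z]=\pi-q_w$, the lemma gives $\mathbb E[(\pi-Z)^2]\le\pi q_w$. Since $Z=0$ when $h\in D$, we get $q_h\pi^2\le\pi q_w$. Thus $\sigma_w(\{h\})\le\pi\le q_w/q$. Finally, $\sigma_w$ is submodular in every submodular threshold model (Mossel & Roch, 2010), so $\sigma_w(U)\le\sum_{h\in U}\sigma_w(\{h\})$. ∎

### B.4 Proof of Theorem 2

Fix a node $w$ of level $k$. For $j\le k$ and a snapshot $a$ of level less than $j$, let $f_j(a)$ be the probability that a $j$-excursion from $a$ picks $w$. Let $f_{k+1}(a)$ be $1$ if $a$ is a snapshot at $w$, and $0$ otherwise.

Cut the plain run just before each pick of a node of level less than $j$. Given the past, the sequence of snapshots in each piece has the law of a $j$-excursion from its first snapshot. Indeed, the probabilities (1) depend only on processed nodes, and nodes of level less than $j$ that are activated during the piece keep waiting until it ends. We call these pieces the *$j$-pieces*.

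**Lemma 5 (Accumulated Predictions).** *Let $j<k$ and $U=\{v:\ell(v)\le j\}$. Let $\bar Y_j$ be the sum of $f_{j+1}(a)$ over all snapshots $a$ of level at most $j$ in the plain run. Then $\mathbb E[\bar Y_j^2]\le4\,\sigma_w(U)\,q_w$.*

*Proof.* List these snapshots in order as $(u_t,P_t)$, and put $y_t=f_{j+1}(u_t,P_t)$. Once the run has ended, let $P_t$ be the final processed set and let $y_t=0$. Write $\mathbb E_t$ for expectation given the history before the $t$-th $(j+1)$-piece.

Define a residual model on $V\setminus P_t$ by setting $g'_v=0$ for $v\in U$, and otherwise
$$g'_v(A)=\frac{g_v(P_t\cup A)-g_v(P_t)}{1-g_v(P_t)}.$$
This is a submodular threshold model. Let $Z_t$ be the probability that $U\setminus P_t$ activates $w$ in it, with $Z_t=0$ if $w\in P_t$. In particular $Z_1=\pi:=\sigma_w(U)$.

The $t$-th piece is the cascade from $u_t$ in this model. Conditioning on its outcome yields the next residual model. So $Z_{t+1}$ is the variable $Z$ of Lemma 3 for the sets $\{u_t\}\subseteq U\setminus P_t$, and
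$$\mathbb E_t[Z_{t+1}]=Z_t-y_t,\qquad\mathbb E_t[Z_{t+1}^2]\le Z_t^2-y_tZ_t.$$
Both relations are trivial if $w\in P_t$ or if the run has ended.

The first relation gives $\mathbb E_t\sum_{t'\ge t}y_{t'}\le Z_t$. Since $\mathbb E\sum_ty_t=q_w$, it also gives $\mathbb E[Z_{n+1}]=\pi-q_w$. Summing the second relation and using Jensen's inequality,
$$\mathbb E\sum_ty_tZ_t\le\pi^2-\mathbb E[Z_{n+1}^2]\le\pi^2-(\pi-q_w)^2\le2\pi q_w.$$
Finally, $\mathbb E[\bar Y_j^2]\le2\,\mathbb E\sum_ty_t\sum_{t'\ge t}y_{t'}\le2\,\mathbb E\sum_ty_tZ_t$. ∎

Call the levels *valid* if $q_v\le6\cdot2^{-\ell(v)}$ for every $v$, and $q_v\ge2^{-\ell(v)}$ whenever $\ell(v)<k$.

**Lemma 6 (Variance and Cost).** *If the levels are valid, then $\mathbb E[\hat q_w]=q_w$ and $\mathrm{Var}(\hat q_w)\le150\,k\Gamma\,4^{-k}/K$. Moreover, SPLIT runs in expected time $O(kKM\log(KM))$.*

*Proof.* A snapshot of level $i$ occurs in $\mathcal P_i$, in expectation, $K2^i$ times as often as in the plain run. This is clear for $i=0$. If it holds for all $i<j$, then every nonnegative function $\psi$ of an excursion satisfies
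$$\mathbb E\sum_{\text{excursions of round }j}\psi\ =\ K2^j\ \mathbb E\sum_{j\text{-pieces}}\psi.\tag{3}$$
Counting snapshots of level $j$ with (3) completes the induction.

For $0\le j\le k$, define
$$X_j=\sum_{i\le j}\frac1{K2^i}\sum_{a\in\mathcal P_i}f_{j+1}(a).$$
Then $X_0=q_w$ and $X_k=\hat q_w$. For a $j$-excursion from $a$, let $Y$ be the sum of $f_{j+1}$ over its snapshots of level $j$. We have $\mathbb E[Y\mid a]=f_j(a)-f_{j+1}(a)$. For $j=k$ this is the definition of $f_k$. For $j<k$ it follows by cutting the excursion before each pick of level $j$, which splits it into $(j+1)$-excursions. Therefore
$$X_j-X_{j-1}=\frac1{K2^j}\sum_{\text{excursions of round }j}\big(Y-\mathbb E[Y\mid a]\big).$$
Given the earlier rounds, the summands are independent and centered. So $(X_j)$ is a martingale, and (3) yields
$$\mathbb E[(X_j-X_{j-1})^2]\le\frac1{K2^j}\,\mathbb E\sum_{j\text{-pieces}}Y^2.$$
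For $j=k$ the last expectation equals $q_w$. For $j<k$ it is at most $\mathbb E[\bar Y_j^2]$. By Lemma 5, and Lemma 4 with $q=2^{-j}$, this is at most $4\Gamma2^jq_w^2$. Since $q_w\le6\cdot2^{-k}$,
$$\mathrm{Var}(\hat q_w)\le\frac{q_w}{K2^k}+\frac{4k\Gamma q_w^2}K\le\frac{150\,k\Gamma}K\,4^{-k}.$$

For the cost, store the status and the summary of every node in a persistent search tree, updated by path copying. A snapshot is then a pointer, and an access or update costs $O(\log n)$.

The $2^{j-i}$ excursions from one pool entry share their first-step probabilities (1) and their first-step summary updates. We compute these once. For each out-neighbor, geometric jumps then list the excursions in which it is activated, in constant time per activation. An excursion that appears in no list contributes nothing and is never touched. We simulate the others with a priority queue.

In round $j$, a node $v$ with $\ell(v)<j$ has $K2^{\ell(v)}q_v\le6K$ pool entries in expectation. By (3), a node with $\ell(v)\ge j$ is activated and picked $K2^jq_v\le6K$ times in expectation. Each entry or pick requires one scan of the out-edges of $v$. So a round takes expected time $O(KM\log(KM))$. ∎

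*Proof of Theorem 2.* We learn the levels in passes $k=1,\dots,\lceil\log_2(3/q_{\min})\rceil$. In pass $k$, every node whose level is not yet fixed has level $k$. Initially only $\ell(s)=0$ is fixed, so the levels of pass $1$ are valid.

Suppose that the levels of pass $k$ are valid. Run SPLIT with $K=\lceil1500\,k\Gamma/\xi^2\rceil$. Lemma 6, Chebyshev's inequality and boosting give $|\hat q_w-q_w|\le\xi2^{-k}$ for all $w$ of level $k$. There are two cases.

- If $\hat q_w\ge2\cdot2^{-k}$, fix $\ell(w)=k$ and output $\hat q_w$. Then $q_w\ge2^{-k}$, so the relative error is at most $\xi$.
- Otherwise $q_w<3\cdot2^{-k}=6\cdot2^{-(k+1)}$.

So the levels of pass $k+1$ are valid. In the last pass $3\cdot2^{-k}\le q_{\min}$, so no node is left. A union bound over the passes gives the success probability, and Lemma 6 gives the time. ∎

### B.5 Proof of Lemma 2

Add a new node $s$ and insert it in each $T_v$ independently with probability $1-e^{-x_v}$. This is a triggering model of size $O(M)$. Its local functions are $1-e^{-x_v}(1-g_v(P))$ for $P\ni s$, so the same summaries serve. In it, $s$ activates $v$ with probability $q_v(\mathbf x)\ge1-e^{-x_v}\ge\eta B/(2M)$. Apply Theorem 2 with $\xi=c\eta/\beta$, where $c>0$ is a small absolute constant.

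By the chain rule,
$$z_i(\mathbf x)=B\,\frac{\sum_v\omega_v\,\partial_iq_v(\mathbf x)}{\sum_v\omega_v\,q_v(\mathbf x)},\qquad\text{where }\omega_v=\sum_{C\ni v}\frac{\phi_C'(c_t\upsilon_C(\mathbf x))}{|C|}.$$
Compute the weights from the estimates $\hat q_v$ instead. By the aversion bound, each weight changes by a factor $1\pm O(c\eta)$, and hence so does each score. Normalize these weights to sum to one, and let $\bar q=\sum_v\omega_vq_v(\mathbf x)$. We know $\bar q$ within a factor $1\pm\xi$.

To estimate the numerators, draw a root from $\omega$ and explore its RR set. Just before revealing $T_v$, *kill* the search with probability $1-e^{-x_v}$. The probability that the search survives and contains $i$ is exactly the $i$-th numerator. Perform $\Theta(B/(c^2\eta^2\bar q))$ searches. The resulting estimate of $z_i$ has variance $O(c^2\eta^2z_i)$. For small $c$, Chebyshev's inequality and boosting give the stated accuracy.

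It remains to bound the cost. Let $\nu_v$ be the probability that a search reaches the killing test of $v$. A search is killed with probability $\bar q=\sum_v\nu_v(1-e^{-x_v})$. Since $d_v\le x_vM/(\eta B)$ and $xe^{-x}\le1-e^{-x}$, the expected cost of revealing sets $T_v$ is of order
$$\sum_v\nu_ve^{-x_v}d_v\le\frac{M}{\eta B}\,\bar q.$$
The right-hand side is at least $1/2$, so it also covers drawing the root, up to a logarithm. All searches together therefore cost $\tilde O(M\eta^{-3})$. Theorem 2 costs $\tilde O(M\beta^2\eta^{-2})$, and the weights cost $O(N)$. ∎

### B.6 Proof of Theorem 1

*Budget.* We have $\gamma a_t=a_{t+1}-a_t$ and $a_{L+1}\le\rho+\eta=1-1/e-8\eta$. Hence
$$\sum_{t=1}^L\frac\gamma{\lambda_t}\le\int_0^{a_{L+1}}\frac{da}{1-a}\le1-\ln(1+8e\eta)\le1-8\eta.$$
So $|\mathbf x|\le\eta B+B(1-8\eta)/(1-7\eta)\le B$ at all times.

*Time.* Within a stage, $I$ only shrinks, and every coordinate lies in $[\eta B/M,B]$. So a stage has $O(\delta^{-1}\log(M/\eta))$ iterations. Since $L=O(\gamma^{-1}\log(M/\eta))$, there are $\tilde O(\beta^2\varepsilon^{-2})$ iterations in all. Lemma 2 gives the running time. By a union bound, we may assume that all its estimates are accurate. Because $\lambda_t\ge1/2$, at the moment of a test we have
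$$z_i<(1-2\eta)\lambda_t\ \text{ if }i\text{ is removed},\qquad z_i\ge(1-4\eta)\lambda_t\ \text{ if }i\text{ is kept}.\tag{4}$$

*Stability.* We need three facts. First, the derivative
$$\partial_i\Phi_t=\sum_Cc_t\,\phi_C'(c_t\upsilon_C)\,\partial_i\upsilon_C$$
is nonnegative and nonincreasing in $\mathbf x$, since both variable factors of each term are.

Second, concavity and the aversion bound make $\phi_C'$ locally Lipschitz, with $|(y\phi_C')'|\le\beta\phi_C'$ almost everywhere. Thus, for $\mathbf x\le\mathbf x'$,
$$|\Psi_t(\mathbf x')-\Psi_t(\mathbf x)|\le\beta\big(\Phi_t(\mathbf x')-\Phi_t(\mathbf x)\big).\tag{5}$$

Third, let $\mathbf x\le\mathbf x'\le(1+\delta)\mathbf x$. Then $\upsilon_C(\mathbf x')\le(1+\delta)\upsilon_C(\mathbf x)$, so each $\phi_C'(c_t\upsilon_C)$ keeps at least a fraction $1-\delta\beta$ of its value. Considering $h\le\Lambda$ and $h>\Lambda$ separately shows that, for all $h\ge0$,
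$$e^{-(1+\delta)h}\ge(1-\delta\Lambda)e^{-h}-\frac{1-e^{-h}}{e^\Lambda-1}.$$
Taking $h=\mathbf x(R_v)$ gives $\partial_i\upsilon_C(\mathbf x')\ge(1-\delta\Lambda)\partial_i\upsilon_C(\mathbf x)-\eta\,\upsilon_C(\mathbf x)/(2B)$. Since $\delta(\beta+\Lambda)=\eta$, we obtain
$$B\,\partial_i\Phi_t(\mathbf x')\ge\big((1-\eta)z_i(\mathbf x)-\eta/2\big)\Psi_t(\mathbf x).\tag{6}$$

*Approximation.* Fix a feasible $\mathcal D^*$, and put $\mathbf u^*=\mathbf u(\mathcal D^*)$ and $W^*=W(\rho\mathbf u^*)$. We show by induction that $\Phi_t(\mathbf x)\ge W^*$ after stage $t$. For $t=0$, the initial vector has $\upsilon_C\ge\eta B/(2M)\ge a_0$, so $c_0\upsilon_C\ge\rho\ge\rho u_C^*$.

Let stage $t$ start at $\mathbf x^-$ and end at $\mathbf x^+$, and put $\Psi=\Psi_t(\mathbf x^-)$. Since $c_{t-1}=(1+\gamma)c_t$, the induction hypothesis and concavity give
$$W^*\le\Phi_{t-1}(\mathbf x^-)\le\Phi_t(\mathbf x^-)+\gamma\Psi.$$
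Suppose for a contradiction that $\Phi_t(\mathbf x^+)<W^*$. Then
$$\Phi_t(\mathbf x^+)-\Phi_t(\mathbf x^-)<\gamma\Psi.\tag{7}$$
By (5), $\Psi_t$ stays between $(1-\eta)\Psi$ and $(1+\eta)\Psi$ during the whole stage.

Assume first that the stage ends with $I=\emptyset$. Every node was removed at some point, and derivatives only decrease. So (4) gives, for every $i$,
$$B\,\partial_i\Phi_t(\mathbf x^+)\le(1-2\eta)(1+\eta)\lambda_t\Psi\le\lambda_t\Psi_t(\mathbf x^+).$$
Let $y_C=c_t\upsilon_C(\mathbf x^+)$. Concavity and $W(\mathbf y)<W^*$ imply $\langle\nabla W(\mathbf y),\rho\mathbf u^*\rangle>\Psi_t(\mathbf x^+)$. By Lemma 1(b) and $|\mathbf x^*|\le B$,
$$B\max_i\partial_i\Phi_t(\mathbf x^+)\ge c_t\langle\nabla W(\mathbf y),\mathbf u^*\rangle-\Psi_t(\mathbf x^+)>\Big(\frac1{a_t}-1\Big)\Psi_t(\mathbf x^+)=\lambda_t\Psi_t(\mathbf x^+).$$
This is a contradiction.

Otherwise the stage adds total mass $b_t$. By (4) and (6), every coordinate being increased satisfies
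$$B\,\partial_i\Phi_t\ge(1-6\eta)(1-\eta)\lambda_t\Psi\ge(1-7\eta)\lambda_t\Psi$$
along the entire step. The stage therefore gains at least $(1-7\eta)\lambda_t\Psi\,b_t/B=\gamma\Psi$, which contradicts (7).

This completes the induction. Since $c_L=1$, Lemma 1(a) gives $W(\mathbf u(\mathcal D_{\mathbf x}))\ge\Phi_L(\mathbf x)\ge W^*$. ∎

### B.7 Proof of Corollary 1

Let $k=\lceil\varepsilon^{-1}\ln N\rceil$. In each case we apply Theorem 1 with $\beta=k+1$, which takes time $\tilde O(N\varepsilon^{-8})$. We obtain the ratio $1-1/e-O(\varepsilon)$ and then rescale $\varepsilon$.

1. Take $\phi_C(y)=-(y/\tau_C)^{-k}$, and let OPT be the optimal value of $\min_Cu_C/\tau_C$. Theorem 1 gives $\sum_C(u_C/\tau_C)^{-k}\le r(\rho\,\mathrm{OPT})^{-k}$. Hence every group has $u_C/\tau_C\ge r^{-1/k}\rho\,\mathrm{OPT}\ge(1-\varepsilon)\rho\,\mathrm{OPT}$.

2. For $\alpha\ge-k$, take $\phi_C(y)=|C|y^\alpha/\alpha$, or $|C|\ln y$ if $\alpha=0$. The power mean is an increasing function of $W$ and is homogeneous of degree one, so the ratio is $\rho$. For $\alpha<-k$, the mean lies between $\min_Cu_C$ and $N^{1/k}\min_Cu_C$, and case 1 applies.

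3. We may assume that $\phi$ is not constant. Interpolate $\phi$ linearly between $0$ and the points $h_i=(1+\varepsilon)^{-i}$, $i\ge0$, down to the first one below $\varepsilon/n$. On $[0,1]$ the interpolant has the form $\phi(0)+\sum_ie_i\min\{y,h_i\}$ with $e_i\ge0$. Replace each minimum by $(y^{-k}+h_i^{-k})^{-1/k}$, which is concave, has aversion at most $k+1$, and loses at most a factor $2^{1/k}$. The resulting function $\tilde\phi$ satisfies $\tilde\phi\le\phi$ on $[0,1]$ and $\tilde\phi\ge(1-O(\varepsilon))\phi$ on $[\varepsilon/n,1]$. Its derivative can be evaluated in time $\tilde O(1/\varepsilon)$.

   Now mix the optimal lottery with one uniformly random seed, the latter chosen with probability $\varepsilon$. This loses at most a factor $1-\varepsilon$ and makes all utilities at least $\varepsilon/n$. Apply Theorem 1 with $\phi_C=|C|\tilde\phi$ against this lottery, and use $\tilde\phi(\rho y)\ge\rho\,\tilde\phi(y)$. ∎
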